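# Sharp continuity conditions for variable order total variation in learning schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional total variation semi-norms serve as loss functions in imaging. Liu, Lu and He obtained compactness results which allow a constant order to be optimized together with the image. We determine how far compactness extends to orders $s(x)\in[a,b]\subset(0,1)$ that depend on the pixel and share a concave modulus of continuity $\omega$. For the variation defined by duality, sequences of bounded variation which are bounded in $L^p$, $p>1$, are always precompact in $L^1$ if and only if $\int_0^1\omega(h)^2\log(1/h)\,\frac{dh}{h}<\infty$. When the integral diverges, compactness fails for smooth images with values in $[0,1]$, and there is an order for which every nonzero image has infinite variation. For the integral of the pointwise fractional gradient of smooth compactly supported functions, the sharp condition is instead $\int_0^1\omega(h)\,\frac{dh}h<\infty$. Log-Hölder continuity is insufficient in both cases.

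**Contents**

1. Introduction
2. Preliminary results on fractional derivatives and frequency blocks
3. The space of functions with bounded variable order total variation
4. Analytic properties of $BV^s(Q)$ for oscillating orders
5. The pointwise variable order total variation

## 1. Introduction

Let $I:=(0,1)$ and $Q:=I^N$, $N\ge1$. The restoration model of Rudin, Osher and Fatemi [10] recovers an image from a corrupted one $u_\eta$ by minimizing $\|u-u_\eta\|_{L^2(Q)}^2+\alpha TV(u)$. To retain more texture, $TV$ is often replaced by a total variation of fractional order [15]. The order then becomes one more parameter to be learned from data.

Liu, Lu and He [9] studied the Riemann–Liouville total variation $TV^r$ as a loss function in such learning schemes. Their main result [9, Theorem 4.12] concerns constants $r_n\to r>0$ and images for which $\|u_n\|_{L^p(Q)}+TV^{r_n}(u_n)$ is bounded, with $p>1$. Under additional assumptions on traces and smooth approximation, it gives a sub-sequence converging in $L^1(Q)$, along which the variation is lower semi-continuous.

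An image contains both flat and textured regions, and several models therefore let the order depend on the pixel [8, 16]. We ask how rough such an order can be before the theory of [9] breaks down. We consider orders in $(0,1)$, the range of the loss function which motivated [9].

For a constant order and a smooth function, [9] gives two equal expressions for the variation, formulas (3.2) and (3.12) there. They lead to different functionals when the order varies. Below, $\partial^{s(x)}\varphi(x)$ means $\partial^\tau\varphi(x)$ evaluated at $\tau=s(x)$, and $L,R$ indicate left- and right-sided derivatives.

**Definition 1.1.** An *order* is a continuous function $s:\bar Q\to(0,1)$.

1. For $u\in L^1(Q)$ we set
$$TV^s(u):=\sup\Big\{\int_Qu(x)\sum_{i=1}^N\partial_{i,R}^{s(x)}\varphi_i(x)\,dx:\ \varphi\in C_c^\infty(Q;\mathbb R^N),\ |\varphi|\le1\Big\},$$
and $BV^s(Q):=\{u\in L^1(Q):TV^s(u)<\infty\}$.
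2. For $u\in C_c^\infty(Q)$ we set
$$TV_{\rm pt}^s(u):=\int_Q\big|\big(\partial_{1,L}^{s(x)}u(x),\dots,\partial_{N,L}^{s(x)}u(x)\big)\big|\,dx .$$

We have omitted the factor $(1-1/N)s+1/N$ used in [9]. In $TV^s$ it can be absorbed into $u$, and keeping it changes none of our theorems.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $s$ has modulus $\omega$ if $|s(x)-s(y)|\le\omega(|x-y|)$. Set
$$J_1(\omega):=\int_0^1\omega(h)\,\frac{dh}h,\qquad J_2(\omega):=\int_0^1\omega(h)^2\log\frac1h\,\frac{dh}h .$$
Our first result identifies the exact limit of the compactness theorem for $TV^s$.

**Theorem 1.2** (see Theorems 3.2, 4.5 and 4.7). *Let $\omega$ be a modulus and $s_0\in(0,1)$.*

1. *Suppose $J_2(\omega)<\infty$. Let $s_n:\bar Q\to[a,b]\subset(0,1)$ have modulus $\omega$, and let $\|u_n\|_{L^p(Q)}+TV^{s_n}(u_n)$ be bounded for some $p\in(1,\infty]$. Then, along a sub-sequence, $s_n\to s$ uniformly, $u_n\to u$ in $L^1(Q)$, and $TV^s(u)\le\liminf_n TV^{s_n}(u_n)$.*
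2. *Suppose $J_2(\omega)=\infty$. There are smooth orders $s_n$ with modulus $\omega$, converging uniformly to $s_0$, and $u_n\in C^\infty(\bar Q)$ with $0\le u_n\le1$, such that $TV^{s_n}(u_n)$ is bounded but no sub-sequence of $\{u_n\}$ converges in $L^1(Q)$.*
3. *Suppose $J_2(\omega)=\infty$. There are orders $s$ with modulus $\omega$, arbitrarily close to $s_0$ in the uniform norm, such that $BV^s(Q)=\{0\}$.*

For an order as in Statement 3, the loss $TV^s(u-u_c)$ is infinite unless $u$ equals the clean image $u_c$. Denoising with the regularizer $TV^s$ returns $0$ for every input.

The second functional has a different threshold.

**Theorem 1.3** (see Theorem 5.1). *Let $\omega$ be a modulus.*

1. *Suppose $J_1(\omega)<\infty$. If $s_n:\bar Q\to[a,b]\subset(0,1)$ have modulus $\omega$, $u_n\in C_c^\infty(Q)$, and $TV^{s_n}_{\rm pt}(u_n)$ is bounded, then $\{u_n\}$ is precompact in $L^1(Q)$.*
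2. *Suppose $J_1(\omega)=\infty$. Then this conclusion fails for a single order $s$ with modulus $\omega$ and a uniformly bounded sequence $\{u_n\}$. If $N=1$, the lower semi-continuous envelope of $TV_{\rm pt}^s$ for this order vanishes identically, even with respect to uniform convergence.*

For example, let
$$\omega(h)=\frac1{\log(1/h)\,(\log\log(1/h))^\beta}\qquad\text{for small }h .$$
Compactness holds for $TV^s$ exactly when $\beta>1/2$, and for $TV^s_{\rm pt}$ exactly when $\beta>1$. The log-Hölder condition $\beta=0$, which is the standard assumption for spaces of variable smoothness [5], is thus too weak for either functional.

The idea behind the thresholds is the following. An oscillation of the order with frequency $\lambda$ and amplitude $\varepsilon/\log\lambda$ forces an oscillation of relative size $\varepsilon$ on every image of finite variation. Along doubly exponential frequencies these effects multiply, as in a Riesz product $\prod_k(1+\varepsilon_k\cos\lambda_kx)$. The conditions on $J_2$ and $J_1$ correspond to $\sum\varepsilon_k^2<\infty$ and $\sum\varepsilon_k<\infty$.

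Several of our tools have precedents. Approximate inversion of variable order derivatives appears in Samko [12]. Bass [1] used the Dini condition on the order to prove uniqueness in law for stable-like processes; see [7] for an extension and [4] for heat kernel estimates. The positive half of Theorem 1.3 is an instance of this classical method of freezing coefficients. Second order operators with continuous coefficients can have singular or unbounded adjoint solutions [6, 2], and our examples are analogues in which only the order oscillates. The complex products in Section 4.2 are a device of Salem and Zygmund [11]. To our knowledge, the threshold $J_2$ and the counterexamples in both theorems are new.

Section 2 contains the kernel estimates. The positive result for $TV^s$ is proved in Section 3, the counterexamples are built in Section 4, and Section 5 treats $TV^s_{\rm pt}$.

## 2. Preliminary results on fractional derivatives and frequency blocks

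For $\tau\in(0,1)$ and a bounded $C^1$ function $v$ on $\mathbb R$ with bounded derivative, let
$$d_L^\tau v(x):=\frac{\tau}{\Gamma(1-\tau)}\int_0^\infty\frac{v(x)-v(x-h)}{h^{1+\tau}}\,dh,\tag{2.1}$$
and define $d_R^\tau v$ in the same way with $x+h$ in place of $x-h$. On $C_c^\infty(I)$ these are the Riemann–Liouville derivatives. On Schwartz functions, $d_L^\tau$ has Fourier symbol $(i\xi)^\tau$ (see [13, §§5, 7, 13]). Splitting the integral at $h=1$ gives
$$\|d_{L}^\tau v\|_\infty,\ \|d_{R}^\tau v\|_\infty\le2(\|v\|_\infty+\|v'\|_\infty).\tag{2.2}$$

For $k\ge1$ set
$$\Lambda_k:=2^{2^k},\qquad\rho_k:=\Lambda_k^{-7/8},$$
so that $\Lambda_{k+1}=\Lambda_k^2$. Since $\omega$ is monotone, cutting the integrals at the points $1/\Lambda_k$ shows that
$$J_q(\omega)<\infty\iff\sum_k\big(2^k\omega(1/\Lambda_k)\big)^q<\infty,\qquad q=1,2.\tag{2.3}$$

Fix an even $\theta\in C_c^\infty(-2,2)$, nonincreasing on $[0,\infty)$ and equal to $1$ on $[-1,1]$. Constants depending only on $\theta$ are called absolute. Let $S_k$ be the Fourier multiplier with symbol $\theta(\xi/\Lambda_k)$, and let $P_k:=S_{k+1}-S_k$. The symbol $p_k$ of $P_k$ is supported in $\{\Lambda_k\le|\xi|\le2\Lambda_{k+1}\}$ and equals $1$ on $\{2\Lambda_k\le|\xi|\le\Lambda_{k+1}\}$. Moreover $p_k\ge0$ and $\sum_kp_k\le1$.

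For $\tau\in\mathbb C$, let $K_k^\tau$ be the function with Fourier transform $(i\xi)^\tau p_k(\xi)$, and put $\dot K_k:=\partial_\tau K_k^\tau|_{\tau=0}$. The kernel $K_k^\tau$ is real for real $\tau$, and
$$P_kv=K_k^0*v,\qquad d_L^{\tau'}K_k^\tau=K_k^{\tau+\tau'}.\tag{2.4}$$

**Lemma 2.1.** *The following estimates hold with constants independent of $k$.*

1. *For $|\tau|\le2$, $\nu\in\{0,1\}$ and $A>0$,*
$$|\partial_h^\nu K_k^\tau(h)|\le C_A\sum_{2^k<j\le2^{k+1}}2^{j(\operatorname{Re}\tau+1+\nu)}(1+2^j|h|)^{-A}.\tag{2.5}$$
*In particular,*
$$|\partial_h^\nu K_k^\tau(h)|\le C\Lambda_k^{-2}(1+|h|)^{-3}\qquad\text{for }|h|\ge\rho_k.\tag{2.6}$$
2. *There are even functions $\Phi_k$, nonincreasing on $[0,\infty)$, with $\int\Phi_k\le C$ and $\int|h|\Phi_k\le C\Lambda_k^{-1/2}$, which have the following property. Let $2^{-k}\le\gamma\le1$ and $\tau\in[-1,1]$, and assume that*
$$|h|\ge\rho_k\quad\text{or}\quad|\tau|\le2^{-k}\gamma.\tag{2.7}$$
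*Then, at the point $h$ and for every integer $l\ge0$,*
$$|\partial_\tau^lK_k^\tau|\le C_l2^{kl}\Phi_k,\qquad|K_k^\tau-K_k^0|\le C\gamma\Phi_k,\qquad|K_k^\tau-K_k^0-\tau\dot K_k|\le C\gamma^2\Phi_k.\tag{2.8}$$

*Proof.* In this proof we write $v_j(h):=2^jv(2^jh)$, and sums run over $2^k<j\le2^{k+1}$. Let $\phi$ and $\psi^\tau$ have Fourier transforms $\theta(\xi)$ and $(i\xi)^\tau(\theta(\xi)-\theta(2\xi))$. Then $\psi^\tau$ is an entire function of $\tau$ with values in the Schwartz class, and
$$K_k^\tau=\sum_j2^{j\tau}(\psi^\tau)_j .$$
This gives (2.5). If $|h|\ge\rho_k$, then $2^j|h|\ge2^{j/8}$, and (2.6) follows by taking $A=51$.

Let $w(h):=(1+|h|)^{-3}$ and
$$\Phi_k:=w_{2^k}+w_{2^{k+1}}+2^{-k}\sum_jw_j+\Lambda_k^{-1/2}w .$$
The two integral bounds are immediate. Next write
$$K_k^\tau=\sum_j2^{j\tau}(\phi_j-\phi_{j-1})+\sum_j2^{j\tau}(\psi^\tau-\psi^0)_j .$$
For complex $|\tau|\le2^{1-k}$ we have $|2^{j\tau}|\le16$, $|2^{(j+1)\tau}-2^{j\tau}|\le C2^{-k}$ and $|\psi^\tau-\psi^0|\le C2^{-k}w$. Summing the first sum by parts, we get $|K_k^\tau|\le C\Phi_k$ on this disc. Cauchy's estimates and Taylor's formula now give (2.8) when $|\tau|\le2^{-k}\gamma$.

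If $|h|\ge\rho_k$, then (2.6) and Cauchy's estimates on unit discs give $|\partial_\tau^lK_k^\tau|\le C_l\Lambda_k^{-3/2}\Phi_k\le C_l\gamma^2\Phi_k$ for all $|\tau|\le1$. So (2.8) holds in this case too. ∎

We also need a standard consequence of the vector-valued Calderón–Zygmund theorem [14, Chapter II, §5]. That theorem applies because $\sum_kp_k^2\le1$ and, by (2.5), $\sum_k|\partial_h^\nu K_k^0(h)|\le C|h|^{-1-\nu}$.

**Lemma 2.2.** *The operator $v\mapsto(\sum_k|P_kv|^2)^{1/2}$ is of weak type $(1,1)$ and is bounded on $L^p(\mathbb R)$ for $1<p<\infty$. By duality, for such $p$,*
$$\Big\|\sum_kP_kv_k\Big\|_p\le C_p\Big\|\Big(\sum_k|v_k|^2\Big)^{1/2}\Big\|_p .$$

## 3. The space of functions with bounded variable order total variation

### 3.1. Freezing the order

Functions $u$ on $Q$ are extended by zero. In this section $S_k$ and $P_k$ act in the variable $x_1$, and we write $x=(x_1,x')$. For a continuous $s:\mathbb R^N\to[a,b]\subset(0,1)$, define
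$$B_ku(x):=\int_{\mathbb R}K_k^{s(x-he_1)-s(x)}(h)\,u(x-he_1)\,dh,\qquad T_k:=P_k-B_k.\tag{3.1}$$
The operator $T_k$ vanishes when $s$ is constant. The variation controls the other part, $B_k$.

**Lemma 3.1.** *Let $Z_k:=\{x:\operatorname{dist}(x_1,\{0,1\})\le2\rho_k\}$. For $u\in BV^s(Q)$,*
$$\|B_ku\|_{L^1(\mathbb R^N\setminus Z_k)}\le C_a\Lambda_k^{-a}\big(\|u\|_1+TV^s(u)\big).$$

*Proof.* Outside $Q\cup Z_k$ only $|h|\ge\rho_k$ contributes to (3.1), so (2.6) gives the estimate there.

For $\tau\in[a,b]$ put $H^\tau(h):=\theta(h/\rho_k)K_k^{-\tau}(h)$. By (2.6), the function $H^\tau-K_k^{-\tau}$ and its derivative are bounded by $C\Lambda_k^{-1}$. Hence (2.2) and (2.4) yield
$$\|d_L^{\tau'}H^\tau-K_k^{\tau'-\tau}\|_\infty\le C\Lambda_k^{-1},\qquad\tau,\tau'\in[a,b].\tag{3.2}$$
Given $g\in C_c(Q\setminus Z_k)$ with $|g|\le1$, set
$$\varphi(y):=\int_Ig(t,y')\,H^{s(t,y')}(t-y_1)\,dt .$$
Both $\varphi$ and $\partial_1\varphi$ belong to $C_c(Q)$, and $|\varphi|\le C_a\Lambda_k^{-a}$ by (2.5). Mollifying $\varphi e_1$ and using (2.2), we obtain
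$$\Big|\int_Qu(y)\,\partial_{1,R}^{s(y)}\varphi(y)\,dy\Big|\le C_a\Lambda_k^{-a}TV^s(u).$$
Since $d_R^{\tau'}[H^\tau(t-\cdot)]=(d_L^{\tau'}H^\tau)(t-\cdot)$, estimate (3.2) and Fubini's theorem show that the integral on the left equals
$$\int_Qg\,B_ku\,dx+O(\Lambda_k^{-1}\|u\|_1).$$
Taking the supremum over $g$ finishes the proof. ∎

### 3.2. Compactness with respect to sequences of orders

**Theorem 3.2.** *Let $J_2(\omega)<\infty$ and $p\in(1,\infty]$. Let $s_n:\bar Q\to[a,b]\subset(0,1)$ have modulus $\omega$, and let $\|u_n\|_p+TV^{s_n}(u_n)$ be bounded. Then, along a sub-sequence, $s_n\to s$ uniformly, $u_n\to u$ in $L^1(Q)$, and $TV^s(u)\le\liminf_nTV^{s_n}(u_n)$.*

*Proof.* We may assume $p<\infty$. Consider any $s:\bar Q\to[a,b]$ with modulus $\omega$ and any $u$ with $\|u\|_p+TV^s(u)\le1$. The constants below do not depend on $s$ or $u$. Extend $s$ to $\mathbb R^N$ by composing it with the projection onto $\bar Q$, which preserves the modulus.

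Let $\gamma_k:=2^k\omega(\rho_k)+2^{-k}$. Since $\rho_k\le1/\Lambda_{k-1}$, (2.3) gives $\sum\gamma_k^2<\infty$. For large $k$ we have $\gamma_k\le1$, and (2.7) holds with $\gamma=\gamma_k$ and $\tau=s(x-he_1)-s(x)$. Therefore
$$|T_ku|\le C\gamma_k\,\Phi_k*|u|\le C\gamma_k\,\mathcal Mu,\tag{3.3}$$
where the convolution and the Hardy–Littlewood maximal operator $\mathcal M$ act in $x_1$.

In particular $\|B_ku\|_p\le C$. The function $B_ku$ vanishes outside $\mathbb R\times I^{N-1}$, and $Z_k$ meets this set in measure at most $8\rho_k$. Hölder's inequality and Lemma 3.1 thus give
$$\|B_ku\|_{L^1(\mathbb R^N)}\le C\Lambda_k^{-c},\qquad c:=\min\{a,\tfrac78(1-\tfrac1p)\}.\tag{3.4}$$

Put $\tilde P_k:=P_{k-1}+P_k+P_{k+1}$, so that $\tilde P_kP_k=P_k$. For large $l$,
$$u-S_lu=\sum_{k\ge l}\tilde P_kT_ku+\sum_{k\ge l}\tilde P_kB_ku .$$
We estimate the first sum in $L^p$ by Lemma 2.2, (3.3) and the maximal theorem. We estimate the second in $L^1$ by (3.4). This gives
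$$\|u-S_lu\|_{L^1((-2,3)^N)}\le\delta_l:=C\Big(\sum_{k\ge l}\gamma_k^2\Big)^{1/2}+C\Lambda_l^{-c},$$
and $\delta_l\to0$. Consequently, for $|h|\le1$,
$$\|u(\cdot+he_1)-u\|_{L^1(\mathbb R^N)}\le2\delta_l+C\Lambda_l|h| .$$
The same holds in each coordinate direction.

By the Kolmogorov–Riesz theorem [3, Theorem 4.26] and the Arzelà–Ascoli theorem, a sub-sequence satisfies $u_n\to u$ in $L^1(Q)$ and $s_n\to s$ uniformly. For each test field $\varphi$, we have $\partial_{i,R}^{s_n(x)}\varphi_i(x)\to\partial_{i,R}^{s(x)}\varphi_i(x)$ uniformly on $Q$. Passing to the limit and then taking the supremum over $\varphi$ proves the lower semi-continuity. ∎

## 4. Analytic properties of $BV^s(Q)$ for oscillating orders

Fix $s_0\in(0,1)$, and put $a:=s_0/2$ and $b:=(1+s_0)/2$. The orders in this section depend only on $x_1$, so we first work on the real line.

### 4.1. Lacunary orders

Let $\lambda_k:=\Lambda_k^{3/2}$, which is a power of $2$. We begin by choosing the amplitudes.

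**Lemma 4.1.** *Let $q\in\{1,2\}$ and $J_q(\omega)=\infty$. There are $\varepsilon_k\in[0,1]$ such that*
$$\varepsilon_k=o\big(2^k\omega(1/\lambda_k)\big),\qquad\sum_k\varepsilon_k^q=\infty,\qquad\sum_k\varepsilon_k^{2q}<\infty,$$
*and*
$$\varepsilon_k\ge2^{-k}\quad\text{and}\quad\sum_{l\ge k}2^{k-l}\varepsilon_l\le4\varepsilon_k\qquad\text{whenever }\varepsilon_k\ne0.\tag{4.1}$$

*Proof.* Let $t_k:=\min\{1,2^k\omega(1/\lambda_k)\}^q$. Since $\lambda_k\le\Lambda_{k+1}$, (2.3) gives $\sum t_k=\infty$. Define $\beta_k>0$ by $\beta_k^q:=t_k/(1+t_1+\dots+t_k)$. Then $\beta_k=o(2^k\omega(1/\lambda_k))$. By the Abel–Dini theorem, $\sum\beta_k^q=\infty$ and $\sum\beta_k^{2q}<\infty$.

Call $k$ *good* if $\beta_l\le(3/2)^{l-k}\beta_k$ for all $l\ge k$. For any $k$, an index $l\ge k$ which maximizes $(2/3)^l\beta_l$ is good and satisfies $\beta_k\le(2/3)^{l-k}\beta_l$. Hence
$$\sum_k\beta_k^q\le3\sum_{l\text{ good}}\beta_l^q .$$
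It suffices to set $\varepsilon_k:=\beta_k$ if $k$ is good and $\beta_k\ge2^{-k}$, and $\varepsilon_k:=0$ otherwise. ∎

**Definition 4.2.** Take the sequence of Lemma 4.1 and replace by zero its terms outside a range $n\le k\le n'$, where $n'\le\infty$. This preserves (4.1). Let $f_k$ be real trigonometric polynomials such that $\|f_k\|_\infty\le2\varepsilon_k$ and the frequencies of $f_k$ lie in $\lambda_n\mathbb Z\cap\{\lambda_k/2\le|\xi|\le2\lambda_k\}$. The associated *lacunary order* is
$$s:=s_0+\sigma,\qquad\sigma:=-\sum_k\frac{f_k}{\log\lambda_k}.$$

We also set $\eta_k:=2^{-k}+\sum_{l\ge k}2^{k-l}\varepsilon_l$. By Young's inequality and (4.1),
$$\sum_{k\ge n-2}\eta_k^2\le C\Big(4^{-n}+\sum_k\varepsilon_k^2\Big),\qquad\text{and}\qquad\eta_k\le5\varepsilon_k\ \text{ if }\varepsilon_k\neq0.\tag{4.2}$$
From now on $n$ is large, in terms of $\omega$, $s_0$ and the original sequence only. In particular $5\eta_k\le1$ for $k\ge n-2$. The operators $B_k,T_k$ are those of (3.1) with $N=1$.

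**Lemma 4.3.** *The order $s$ has modulus $\omega$, takes values in $[a,b]$, and satisfies $\|s-s_0\|_\infty\le2^{-n}$. For $k\ge n-2$ the following hold with absolute constants.*

1. $|T_kv|\le C\eta_k\,\Phi_k*|v|$.
2. $\|T_kv-f_kv\|_\infty\le C\eta_k^2\|v\|_\infty+C\Lambda_k^{-1/2}\|v'\|_\infty$.
3. $\|T_k(v-S_lv)\|_\infty\le C2^{k-l}\eta_l\|v\|_\infty$ *for $l\ge k+3$.*

*Proof.* We use $\log\lambda_k\ge2^k$ and Bernstein's inequality $\|f_k'\|_\infty\le4\lambda_k\varepsilon_k$. To estimate $|\sigma(x+h)-\sigma(x)|$ for $h>0$, divide the nonzero terms of $\sigma$ into two groups.

Consider the terms with $\lambda_lh>1$, and let $k$ be the first such index. By (4.1) they contribute at most
$$16\cdot2^{-k}\varepsilon_k\le\tfrac12\omega(1/\lambda_k)\le\tfrac12\omega(h).$$
Consider next the terms with $\lambda_lh\le1$, and let $k$ be the last such index. Since $\lambda_{k-1}\le4^{-k}\lambda_k$ and $\varepsilon_k\ge2^{-k}$, they contribute at most
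$$4h\big(2^{-k}\varepsilon_k\lambda_k+\lambda_{k-1}\big)\le8\cdot2^{-k}\varepsilon_k\lambda_kh\le\tfrac12\lambda_kh\,\omega(1/\lambda_k)\le\tfrac12\omega(h),$$
where the last step uses concavity. Thus $s$ has modulus $\omega$.

Let $\sigma_l$ be the sum of the terms of $\sigma$ with index less than $l$. Then
$$\|\sigma-\sigma_l\|_\infty\le2^{1-l}\eta_l,\qquad\|\sigma_l'\|_\infty\le\lambda_{l-1}=\Lambda_l^{3/4}.\tag{4.3}$$
Taking $l=n$ gives $\|\sigma\|_\infty\le2^{-n}$, so $s$ takes values in $[a,b]$. Taking $l=k$ gives
$$|\sigma(x-h)-\sigma(x)|\le2^{2-k}\eta_k+\Lambda_k^{-1/8}\le5\cdot2^{-k}\eta_k\qquad\text{for }|h|\le\rho_k .$$
The same bound holds for each $\sigma_l$ with $l\ge k$. Hence (2.8) applies, with $\gamma=5\eta_k$, to the increments of all these functions. This proves Statement 1.

For Statement 2, the bound on $\int|h|\Phi_k$ gives $|T_kv-v\,T_k1|\le C\Lambda_k^{-1/2}\|v'\|_\infty$. Since $\int\dot K_k=0$, the last estimate in (2.8) gives
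$$T_k1=-\dot K_k*\sigma+O(\eta_k^2).$$
The symbol of $\dot K_k$ is $\log(i\xi)\,p_k(\xi)$. It vanishes on the spectrum of $f_l$ for $l\ne k$, and equals $\log\lambda_k+\log(i\xi/\lambda_k)$ on the spectrum of $f_k$. There, $\log(i\xi/\lambda_k)$ agrees with a dilate of a fixed $C_c^\infty$ function, which is a bounded multiplier on $L^\infty$. Therefore
$$-\dot K_k*\sigma=f_k+O(2^{-k}\varepsilon_k)=f_k+O(\eta_k^2).$$

For Statement 3, replace $\sigma$ by $\sigma_l$ in the kernel of $T_k$. By (2.8) and (4.3), this changes the kernel by at most $C2^{k-l}\eta_l\Phi_k$. For fixed $x$, the new kernel is
$$G(h):=K_k^0(h)-K_k^{\sigma_l(x-h)-\sigma_l(x)}(h).$$
By (2.5), (2.8) and (4.3), we have $\|G'\|_1\le C\Lambda_{k+2}+C2^k\Lambda_l^{3/4}\le C2^k\Lambda_l^{3/4}$. Hence
$$\|G-S_lG\|_1\le C\Lambda_l^{-1}\|G'\|_1\le C2^k\Lambda_l^{-1/4}\le C2^{k-l}\eta_l .$$
Since $G*(v-S_lv)=(G-S_lG)*v$, the statement follows. ∎

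The next lemma makes the analogy with Riesz products precise.

**Lemma 4.4.** *Let $v\in L^\infty(\mathbb R)$ satisfy $\|B_kv\|_{L^1(\mathbb R)}\le\beta\Lambda_k^{-c}$ for all $k\ge n-2$, where $\beta\ge0$ and $c>0$. Then, for $k\ge n$,*
$$S_{k+1}v=(1+f_k)S_kv+E_k+F_k,\tag{4.4}$$
*where $\|F_k\|_1\le C_c\,\beta\Lambda_{k-2}^{-c}$ and, with an absolute constant,*
$$\sum_{k\ge n}\|E_k\|_\infty\le C\Big(4^{-n}+\sum_k\varepsilon_k^2\Big)\|v\|_\infty .$$

*Proof.* We have $S_lv\to v$ boundedly and almost everywhere. Hence
$$P_kv-f_kS_kv=B_kv+(T_k-f_k)S_{k-2}v-f_k(P_{k-2}v+P_{k-1}v)+\sum_{l\ge k-2}T_kP_lv .$$
Since $\|(S_{k-2}v)'\|_\infty\le C\Lambda_k^{1/4}\|v\|_\infty$, Statement 2 of Lemma 4.3 bounds the second term by $C\eta_k^2\|v\|_\infty$.

In the last two terms we substitute
$$P_lv=T_lv+B_lv\quad(l\le k+3),\qquad P_lv=(1-S_{l-1})(T_lv+B_lv)\quad(l\ge k+4).$$
The second identity holds because $S_{l-1}P_l=0$. Let $F_k$ collect all terms containing some $B_lv$, and let $E_k$ be the rest. By Statement 1 of Lemma 4.3, $\|F_k\|_1\le C\sum_{l\ge k-2}\|B_lv\|_1$. By Statements 1 and 3,
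$$\|E_k\|_\infty\le C\|v\|_\infty\Big(\sum_{l=k-2}^{k+3}\eta_k\eta_l+\sum_{l\ge k+4}2^{k-l}\eta_{l-1}\eta_l\Big)\le C\|v\|_\infty\sum_{l\ge k-2}2^{k-l}\eta_l^2 .$$
We conclude by summing over $k$ and using (4.2). ∎

### 4.2. Loss of compactness

**Theorem 4.5.** *Let $J_2(\omega)=\infty$. There are smooth orders $s_n$ with modulus $\omega$, converging uniformly to $s_0$, and $u_n\in C^\infty(\bar Q)$ with $0\le u_n\le1$, such that $\sup_nTV^{s_n}(u_n)<\infty$ and no sub-sequence of $\{u_n\}$ converges in $L^1(Q)$.*

The images will be multiples of the periodic functions provided by the following lemma.

**Lemma 4.6.** *Let $s$ be a lacunary order with $n'<\infty$. There is a smooth function $m\ge0$, of period $2\pi/\lambda_n$ and mean $1$, such that*
$$\int_{\mathbb R}m(y)\,d_R^{s(y)}\varphi(y)\,dy=0\qquad\text{for every Schwartz function }\varphi.\tag{4.5}$$
*Moreover, $B_km=0$ for all $k$.*

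*Proof.* Consider the operator $\varphi\mapsto d_R^{s(\cdot)}\varphi$ on smooth functions of period $2\pi/\lambda_n$. At a minimum point of $\varphi$ its value is nonpositive. Its range therefore misses the open convex cone of strictly positive continuous periodic functions. By the Hahn–Banach theorem, the range is annihilated by a nonnegative periodic measure $m$ of mean $1$.

Periodizing a Schwartz function gives (4.5) for this measure. The interchange of sums and integrals is justified because the periodization of $|\varphi(\cdot)-\varphi(\cdot+h)|$ is at most $C_\varphi\min\{1,h\}$. Choosing $\varphi(y)=K_k^{-s(x)}(x-y)$ and using (2.4), we get $B_km(x)=0$.

It remains to show that $m$ is smooth; here constants may depend on $s$. In the sense of distributions,
$$P_km=T_km=\int_{\mathbb R}A_k(\cdot,h)\,m(\cdot-h)\,dh,\qquad A_k(x,h):=K_k^0(h)-K_k^{\sigma(x-h)-\sigma(x)}(h).$$
The function $\sigma(x-h)-\sigma(x)$ and all its $x$-derivatives are $O(\min\{1,|h|\})$. For $k\ge n$ and each $j$, (2.8) thus gives
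$$\int\|A_k(\cdot,h)\|_{C^j}\,dh\le C_j2^{k(j+1)}\int|h|\Phi_k\,dh\le C_j\Lambda_k^{-1/3}.$$
So if $m$ belongs to the periodic Sobolev space $H^\alpha$, then $\|P_km\|_{H^\alpha}\le C_\alpha\Lambda_k^{-1/3}\|m\|_{H^\alpha}$. The frequencies of $P_km$ are at most $2\Lambda_k^2$, so $\|P_km\|_{H^{\alpha+1/8}}=O(\Lambda_k^{-1/12})$. Hence $m\in H^{\alpha+1/8}$. Starting from $\alpha=-1$, we obtain $m\in C^\infty$. ∎

*Proof of Theorem 4.5.* Let $\delta\in(0,1/10)$ be a small absolute constant. Take the sequence of Lemma 4.1 with $q=2$. For each large $n$ we have $4^{-n}\le\delta^2$, and we can choose $n'<\infty$ with
$$\delta^2\le\sum_{k=n}^{n'}\varepsilon_k^2\le2\delta^2 .$$
Truncate the sequence to this range and, following [11], put
$$W_k:=\prod_{n\le l<k}(1+i\varepsilon_l\cos\lambda_lx),\qquad f_k:=\varepsilon_k\operatorname{Re}W_k\cos\lambda_kx=\operatorname{Im}(W_{k+1}-W_k).$$
The product $W_k$ has mean $1$, has frequencies at most $2\lambda_{k-1}$, and satisfies $|W_k|\le e^{\delta^2}\le2$. So the $f_k$ are as in Definition 4.2. Also $|f_k|\le1$, and every sum of consecutive $f_k$ is bounded by $4$. Hence
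$$0\le\prod_{l=j}^k(1+f_l)\le e^4\qquad\text{for all }j\le k.\tag{4.6}$$
Let $s$ be the resulting order and $m$ the function from Lemma 4.6.

*Step 1: $m$ is uniformly bounded.* Lemma 4.4 applies with $\beta=0$. Thus $F_k=0$ and $\sum\|E_k\|_\infty\le C\delta^2\|m\|_\infty$. Since $\lambda_n>2\Lambda_n$, we have $S_nm=1$. Iterating (4.4), using (4.6) and letting $k\to\infty$, we get
$$\|m\|_\infty\le e^4\big(1+C\delta^2\|m\|_\infty\big).$$
For small $\delta$ this gives $\|m\|_\infty\le2e^4$ and $\sum\|E_k\|_\infty\le C\delta^2$.

*Step 2: $m$ stays away from its mean.* In this step $\|\cdot\|_2$ is the normalized $L^2$ norm over a period. Suppose $\|m-1\|_2<\delta/4$. Then $\|S_km-1\|_2<1/10$ for all $k$. The Fourier coefficients of $f_k$ at $\pm\lambda_k$ equal $\varepsilon_k/2$, so $\|f_k\|_2\ge\varepsilon_k/\sqrt2$. By (4.4), $P_km=f_k+f_k(S_km-1)+E_k$, and therefore
$$\|P_km\|_2\ge\varepsilon_k/2-\|E_k\|_\infty .$$
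It follows that
$$\|m-1\|_2\ge\Big(\sum_{k\ge n}\|P_km\|_2^2\Big)^{1/2}\ge\delta/2-C\delta^2,$$
a contradiction for small $\delta$. Thus $\|m-1\|_2\ge\delta/4$.

*Step 3: the variation is bounded.* Let $\varphi\in C_c^\infty(I)$ with $|\varphi|\le1$, and let $\tau\in[a,b]$. Then $d_R^\tau\varphi=0$ on $[1,\infty)$, while for $y<0$
$$|d_R^\tau\varphi(y)|\le\int_0^1(z-y)^{-1-\tau}dz\le a^{-1}\min\{|y|^{-b},|y|^{-1-a}\}.$$
This majorant is integrable. Hence (4.5) gives
$$\Big|\int_Im(y)\,d_R^{s(y)}\varphi(y)\,dy\Big|\le C_{a,b}\|m\|_\infty.\tag{4.7}$$
The same argument applies to a constant order with $m\equiv1$.

Now set $s_n(x):=s(x_1)$ and $u_n(x):=m(x_1)/(2e^4)$. We apply (4.7) on lines parallel to $e_1$. On the other coordinate lines both $s_n$ and $u_n$ are constant, and we apply its constant order version. This gives $TV^{s_n}(u_n)\le NC_{a,b}$.

Finally, the periods tend to zero, so $u_n$ converges weakly-$*$ in $L^\infty(Q)$ to the constant $(2e^4)^{-1}$. By Step 2, its $L^2(Q)$ distance from that constant is bounded below. Since $0\le u_n\le1$, no sub-sequence converges in $L^1(Q)$. ∎

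### 4.3. Orders admitting no nonzero image

**Theorem 4.7.** *Let $q\in\{1,2\}$ and $J_q(\omega)=\infty$. Let $s$ be the lacunary order with $n'=\infty$ and $f_k=\varepsilon_k\cos\lambda_kx$, regarded as a function of $x_1$.*

1. *If $q=2$, then $BV^s(Q)=\{0\}$.*
2. *If $q=1$, then $BV^s(Q)\cap L^\infty(Q)=\{0\}$.*

*Proof.* If $u\in BV^s(Q)$ and $\zeta\in C_c^\infty(I^{N-1})$, then $w(x_1):=\int u(x_1,x')\zeta(x')\,dx'$ belongs to $BV^s(I)$. So it suffices to treat $N=1$. Suppose that $w\in BV^s(I)$ is nonzero.

We first prove Statement 1. By Lemma 2.2, $\sum_k|P_kw|^2$ is finite almost everywhere. Choose a compact set $D\subset I$ on which this sum is bounded and such that $\int_D|w|>0$.

Let $k\to\infty$ through the indices with $\varepsilon_k\ne0$, for which $2^{-k}\le\varepsilon_k\le\eta_k\le5\varepsilon_k$. For $v\in C_c^\infty(I)$, Statement 2 of Lemma 4.3 gives
$$\|\varepsilon_k^{-1}T_kv-v\cos\lambda_kx\|_{L^1(I)}\to0 .$$
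By Statement 1 of that lemma, the operators $\varepsilon_k^{-1}T_k$ are uniformly bounded on $L^1$. So the same limit holds for $v=w$. Moreover $\|B_kw\|_{L^1(D)}=o(\varepsilon_k)$ by Lemma 3.1. Therefore
$$\varepsilon_k^{-1}\int_D|P_kw|\,dx\to\frac2\pi\int_D|w|\,dx>0 .$$
By the Cauchy–Schwarz inequality, there is $c>0$ with $\int_D|P_kw|^2\ge c\,\varepsilon_k^2$ for all large $k$. Since $\sum\varepsilon_k^2=\infty$, this contradicts the choice of $D$.

We next prove Statement 2, so assume that $w$ is bounded. By Lemma 4.3, $\|B_kw\|_\infty\le C\|w\|_\infty$ for $k\ge n-2$. Together with Lemma 3.1 and $|Z_k|\le8\rho_k$, this shows that Lemma 4.4 applies to $w$. As $\sum\varepsilon_k^2<\infty$, we obtain
$$\sum_{k\ge n}\big(\|E_k\|_\infty+2^k\|F_k\|_1\big)<\infty.\tag{4.8}$$

Choose a real Schwartz function $\chi$ with compact spectrum and $\int\chi w=1$. For a large $j\ge n$ and for $k\ge j$, put
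$$\Pi_k:=\prod_{j\le l<k}(1+\cos\lambda_lx),\qquad y_k:=\int_{\mathbb R}\chi\,\Pi_k\,w\,dx .$$
Each $\Pi_k$ is nonnegative and $2\pi$-periodic, with mean $1$. Hence $\|\chi\Pi_k\|_1\le C_\chi$ uniformly in $j$ and $k$, and $\{y_k\}$ is bounded.

The spectrum of $\chi\Pi_k$ lies in $[-\Lambda_k,\Lambda_k]$, so $y_k=\int\chi\Pi_kS_kw$. The spectrum of $\chi\Pi_kS_kw$ lies in $[-3\Lambda_k,3\Lambda_k]$, so this function is orthogonal to $\cos\lambda_kx$ and $\cos2\lambda_kx$. Multiplying (4.4) by $\chi\Pi_{k+1}$ and integrating, we find
$$y_{k+1}=(1+\varepsilon_k/2)\,y_k+z_k,\qquad|z_k|\le C_\chi\big(\|E_k\|_\infty+2^k\|F_k\|_1\big).$$
By (4.8) we may take $j$ so large that $\sum_{k\ge j}|z_k|\le1/2$. Since $y_j=1$ and $\sum\varepsilon_k=\infty$,
$$y_k\ge\frac12\prod_{j\le l<k}(1+\varepsilon_l/2)\to\infty,$$
which is a contradiction. ∎

## 5. The pointwise variable order total variation

We denote by $C_0(I)$ the continuous functions on $\bar I$ which vanish at both endpoints.

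**Theorem 5.1.** *Let $\omega$ be a modulus.*

1. *Suppose $J_1(\omega)<\infty$, and let $s:\bar Q\to[a,b]\subset(0,1)$ have modulus $\omega$. For $u\in C_c^\infty(Q)$, $|h|\le1$ and $1\le i\le N$,*
$$\|u(\cdot+he_i)-u\|_{L^1(\mathbb R^N)}\le C_{a,b,\omega}\,|h|^a\,TV_{\rm pt}^s(u).\tag{5.1}$$
2. *Suppose $J_1(\omega)=\infty$. There is an order $\tilde s$ on $\bar I$ with modulus $\omega$ such that every $w\in C_0(I)$ is a uniform limit of functions $w_n\in C_c^\infty(I)$ with $TV^{\tilde s}_{\rm pt}(w_n)\to0$. For the order $\tilde s(x_1)$ on $Q$, there is a uniformly bounded sequence in $C_c^\infty(Q)$ which has bounded $TV_{\rm pt}^{\tilde s}$ and no sub-sequence converging in $L^1(Q)$.*

Taking $h=1$ in (5.1) also bounds $\|u\|_1$. Statement 1 of Theorem 1.3 therefore follows from the Kolmogorov–Riesz theorem.

*Proof.* For Statement 1, we may integrate over coordinate lines and so assume $N=1$. We have $\omega(h)\log(1/h)\le2\int_h^{\sqrt h}\omega(t)\,dt/t$. Thus $\omega(h)\log(1/h)$ is bounded on $I$ and tends to zero with $h$.

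For $h>0$ and $|\tau|<1$, let $Y_\tau(h):=h^{\tau-1}/\Gamma(\tau)$, with $Y_0=0$. Define
$$Vg(x):=\int_0^xY_{s(y)}(x-y)\,g(y)\,dy,\qquad Rg(x):=\int_0^xY_{s(y)-s(x)}(x-y)\,g(y)\,dy .$$
Since $|1/\Gamma(\tau)|\le2|\tau|$, the kernel of $R$ is bounded by $C\omega(x-y)/(x-y)$, an integrable function of $x-y$. With the weight $e^{-\kappa x}$ and $\kappa=\kappa(\omega)$ large, $R$ therefore has norm at most $1/2$ on both $C(\bar I)$ and $L^1(I)$.

Let $f(x):=d_L^{s(x)}u(x)$. It follows that there is $g\in C(\bar I)$ with
$$g+Rg=f,\qquad g(0)=0,\qquad\|g\|_1\le C\|f\|_{L^1(I)} .$$
We claim that $u=Vg$ on $I$.

Extend $g$ and $Vg$ by zero to the negative half-line. Take $\varrho\in C_c^\infty(I)$ with $\varrho\ge0$ and $\int\varrho=1$. Put $\varrho_t:=t^{-1}\varrho(\cdot/t)$ and $u_t:=\varrho_t*Vg$. Let $\mathbb I^\tau$ denote the left Riemann–Liouville integral for $\tau>0$, the identity for $\tau=0$, and $d_L^{-\tau}$ for $\tau<0$. The semigroup law gives
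$$d_L^{s(x)}u_t(x)=\int_0^x\big(\mathbb I^{s(x-h)-s(x)}\varrho_t\big)(h)\,g(x-h)\,dh .$$
Write $\tau=s(x-h)-s(x)$, let $t\to0$, and split the integral at $h=2t$.

For $h\le2t$ the kernel is $t^{\tau-1}(\mathbb I^\tau\varrho)(h/t)$. This equals $\varrho_t(h)+o(1/t)$ uniformly, because $|\tau|\log(1/t)\le\omega(2t)\log(1/t)\to0$. So this part tends uniformly to $g(x)$.

For $h>2t$ the kernel is $\int Y_\tau(h-z)\varrho_t(z)\,dz$. It is bounded by $C\omega(h)/h$, and for fixed $h$ it tends to $Y_\tau(h)$ uniformly in $x$. So this part tends uniformly to $Rg(x)$.

Hence $d_L^{s(\cdot)}(u_t-u)\to0$ uniformly on $\bar I$. If a smooth function $v$ vanishes on $(-\infty,0]$ and attains a positive maximum over $\bar I$ at $x$, then (2.1) gives $d_L^{s(x)}v(x)\ge v(x)/\Gamma(1-b)$. Applying this to $\pm(u_t-u)$ shows that $u_t\to u$ uniformly on $I$. Since $u_t\to Vg$ in $L^1(I)$, the claim follows.

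We have thus written $u=\int_IG_y\,g(y)\,dy$ on $\mathbb R$, where $G_y(x):=Y_{s(y)}(x-y)\mathbf 1_{(y,1)}(x)$. The function $G_y$ is zero to the left of $y$ and nonincreasing to its right. So
$$\|G_y(\cdot+h)-G_y\|_1=2\int_y^{y+|h|}G_y\,dx\le C|h|^a,$$
and (5.1) follows.

For Statement 2, let $s$ be the order of Theorem 4.7 with $q=1$ and $N=1$. We claim that
$$\{(\varphi,d_R^{s(\cdot)}\varphi):\varphi\in C_c^\infty(I)\}$$
is dense in $C_0(I)\times L^1(I)$. Suppose that a finite measure $\mu$ on $I$ and a function $v\in L^\infty(I)$ annihilate this set. Then $TV^s(v)\le|\mu|(I)$. Theorem 4.7 gives $v=0$, and hence $\mu=0$. The claim follows from the Hahn–Banach theorem.

In particular every pair $(w,0)$ lies in the closure. The reflection $x\mapsto1-x$ exchanges $d_R$ and $d_L$, so $\tilde s(x):=s(1-x)$ has the stated approximation property.

Finally, choose $w_n\in C_c^\infty(I)$ with $\|w_n-\sin\pi nx\|_{L^\infty(I)}\le1/n$ and $TV_{\rm pt}^{\tilde s}(w_n)\le1$. Put $u_n(x):=w_n(x_1)\zeta(x')$ with a fixed nonzero $\zeta\in C_c^\infty(I^{N-1})$, or $u_n:=w_n$ if $N=1$. By (2.2), $TV_{\rm pt}^{\tilde s}(u_n)$ is bounded. The sequence is uniformly bounded and tends weakly to zero, while $\|u_n\|_1\to\frac2\pi\|\zeta\|_1>0$. So no sub-sequence converges in $L^1(Q)$. ∎
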